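# Counting the Limits of the Riccati Equation for Itô Stochastic Systems with Indefinite Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In indefinite stochastic linear quadratic (LQ) control, the generalized algebraic Riccati equation (GARE) can be solved by running the generalized differential Riccati equation (GDRE) from a terminal value in a set $\mathcal P$ defined by a linear matrix inequality (LMI). This paper asks how many different limits these terminal values can produce. Consider a mean-square stabilizable system with $n$ states, $m$ inputs and one Brownian motion. For almost all data, the limits are finitely many real solutions of the GARE, and every other terminal value in $\mathcal P$ leads to the maximal solution. Without noise there are generically at most $2^n$ limits. We prove that with one Brownian motion the largest number for generic data is $2^{(1-o(1))mn}$ as $n/m\to\infty$, and is $2^{\Theta(n\min\{m,n\})}$ for all $n$ and $m$. If any number of Brownian motions is allowed and $m$ is fixed, the largest number of nondegenerate solutions in $\mathcal P$ has the exact order $2^{mn}n^{-m(m-1)/4}$.

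The main work lies in the lower bounds. A degeneration of matrix multiplication gives a short quadratic matrix equation with many real roots. This equation is embedded in the GARE of a stable system with several noises, and fast averaging then merges the noises into one without changing the product $mn$.

**Keywords:** Indefinite stochastic LQ control; generalized algebraic Riccati equation; terminal value; number of real solutions; linear matrix inequality.

## 1 Introduction

The Riccati equation entered optimal control with Kalman [1] and was extended to Itô systems by Wonham [2]. After Chen, Li and Zhou [3] found that a stochastic LQ problem can be well posed with an indefinite control weight, sign assumptions on the weights were replaced by the feasibility of an LMI [4]. Ait Rami, Chen, Moore and Zhou [5] studied the long-time behavior of the GDRE started from a feasible point. Li, Qi and Zhang [6] allowed a pseudo-inverse in the equation. They wrote the solution as an element $\hat P$ of an LMI set $\mathcal P$ plus the solution of a semidefinite problem, and used this decomposition to discuss convergence and stabilization.

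The limit obtained in this way depends on $\hat P$, because every solution of the GARE in $\mathcal P$ is a stationary terminal value. It is therefore natural to ask which choices of $\hat P$ miss the maximal solution, and how many different limits there can be. Without noise the count is classical [7], [8]. Solutions correspond to invariant subspaces of a Hamiltonian matrix. For generic data one eigenvalue is selected from each pair $\pm\lambda$, so there are at most $2^n$ solutions, whatever the number of inputs.

For Itô systems the literature concentrates on maximal, stabilizing and semidefinite solutions and on convergence to them; see [9], [10] and, recently, [11]. We are not aware of an earlier estimate of how many real solutions there can be. The closest counting results come from algebraic geometry. Harris and Tu [12] computed the degree of the variety of symmetric matrices of bounded rank, and complex counts for semidefinite programming were developed in [13]. These give upper bounds only. Real semidefinite points of corank two have been classified for three-dimensional LMIs of sizes four and five; see [14], [15]. Fawzi and Safey El Din [16] showed that a convex body with a semidefinite representation of size $\ell$ has at most $2^{\ell^2}$ vertices, and asked whether a quadratic exponent can occur.

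This paper makes three contributions, all for mean-square stabilizable systems. First, for one Brownian motion and almost all data, the only terminal values in $\mathcal P$ that miss the maximal solution are the other solutions of the GARE (Theorem 1). Second, and mainly, let $N(n,m)$ be the largest number of limits for such data. Theorems 2 and 3 give an absolute constant $c$ such that

$$
mn\Big(1-c\,\big(\tfrac mn\big)^{1/4}\log\tfrac nm\Big)\le \log_2N(n,m)\le mn\qquad(n\ge45m),
$$

and show that $\log_2N(n,m)$ has order $n\min\{m,n\}$ for all $n,m$. Thus, when $n/m$ is large, a single Brownian motion multiplies the deterministic exponent by nearly $m$. As a by-product, $\mathcal P$ yields convex bodies with a quadratic exponent in the sense of [16]. Third, if the number of Brownian motions is unrestricted, we determine the largest number of nondegenerate solutions up to a factor that depends only on $m$ (Theorem 4).

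The constructions borrow several ideas. Producing real roots by degeneration is a standard method of real enumerative geometry [17]. The degenerations used here are Strassen's for matrix multiplication [18] and Conca's for symmetric minors [19]. The averaging step is a singular perturbation of the kind used for stabilization by noise [20].

Section 2 fixes the setting and recalls two known results. Section 3 contains the theorems and their proofs. Section 4 works out a two-dimensional example, and Section 5 concludes.

## 2 Preliminaries

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices with the semidefinite order, $M'$ for the transpose, $M^\dagger$ for the Moore–Penrose inverse and $\otimes$ for the Kronecker product. A zero of a smooth map between spaces of equal dimension is *nondegenerate* if the derivative there is invertible. By the implicit function theorem, finitely many nondegenerate zeros *persist* under a small change of a smooth parameter: they remain real, distinct and nondegenerate.

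Let $w$ be a scalar Brownian motion. The system and the finite-horizon cost are

$$
dx=(Ax+Bu)\,dt+(Cx+Du)\,dw,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}
$$

$$
E\Big\{\int_0^T(x'Qx+u'Ru)\,dt+x(T)'\hat Px(T)\Big\},\tag{2}
$$

where $Q,R,\hat P$ are symmetric and may be indefinite. For $P\in\mathbb S^n$ put

$$
Q_P=A'P+PA+C'PC+Q,\qquad L_P=PB+C'PD,\qquad R_P=R+D'PD,
$$

$$
\mathcal M(P)=\begin{bmatrix}Q_P&L_P\\L_P'&R_P\end{bmatrix},\qquad \mathcal R(P)=Q_P-L_PR_P^\dagger L_P'.
$$

The GDRE is

$$
\dot P+\mathcal R(P)=0,\qquad R_P\ge0,\qquad R_PR_P^\dagger L_P'=L_P',\qquad P(T)=\hat P,\tag{3}
$$

and the GARE is its stationary version. As in [6], terminal values are taken from

$$
\mathcal P=\{P\in\mathbb S^n:\ \mathcal M(P)\ge0,\ \operatorname{Ker}R_P\subseteq\operatorname{Ker}B\cap\operatorname{Ker}D\}.
$$

A solution of the GARE is *maximal* if it dominates every element of $\mathcal P$.

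**Problem 1.** As $\hat P$ ranges over $\mathcal P$, how many different limits can the solution of (3) have as $t\to-\infty$, and for which $\hat P$ is the limit not maximal?

If $P\in\mathcal P$ and $R_Pv=0$, then $Bv=Dv=0$ and hence $Rv=0$. Such an input occurs neither in (1) nor in (2) and can be deleted. The following standing assumption therefore loses no generality.

**Assumption 1.** $\operatorname{Ker}R\cap\operatorname{Ker}B\cap\operatorname{Ker}D=\{0\}$.

Then $\mathcal P=\{P:R_P>0,\ \mathcal R(P)\ge0\}$, and the solutions of the GARE in $\mathcal P$ form the set

$$
\mathcal E=\{P\in\mathbb S^n:\ R_P>0,\ \mathcal R(P)=0\}.
$$

For a gain $K$ let $A_K=A+BK$, $C_K=C+DK$ and

$$
\mathcal L_K(Z)=A_K'Z+ZA_K+C_K'ZC_K .
$$

Under $u=Kx$ we have $E[x(t)'Zx(t)]=x(0)'e^{t\mathcal L_K}(Z)x(0)$, so $e^{t\mathcal L_K}$ preserves the order for $t\ge0$. The gain is mean-square stabilizing if and only if $\mathcal L_K$ is Hurwitz, and this holds if and only if $\mathcal L_K(Z)<0$ for some $Z>0$ [9].

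If $R_P>0$, put $K_P=-R_P^{-1}L_P'$. Completing the square gives

$$
\begin{bmatrix}I\\K\end{bmatrix}'\mathcal M(P)\begin{bmatrix}I\\K\end{bmatrix}
=\mathcal L_K(P)+Q+K'RK=\mathcal R(P)+(K-K_P)'R_P(K-K_P).\tag{4}
$$

It follows that the derivative of $\mathcal R$ at $P$ is $\mathcal L_{K_P}$, and that

$$
\mathcal L_{K_P}(P-\tilde P)\le0\qquad\text{for all }P\in\mathcal E,\ \tilde P\in\mathcal P.\tag{5}
$$

We also use systems with diffusion term $\sum_{l=1}^d(C_lx+D_lu)\,dw_l$, where the $w_l$ are independent. The definitions and facts above carry over, with each term that contains $C$ or $D$ summed over $l$.

The first lemma is the standard semidefinite LQ theorem [21, Chapter 6], applied to $P-\hat P$ as in [5], [6].

**Lemma 1.** Let $\hat P\in\mathcal P$ and $G\ge0$. The GDRE with terminal value $\hat P+G$ has a unique solution on $(-\infty,T]$, and $x_0'(P(t)-\hat P)x_0$ is the minimum of

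$$
E\Big\{\int_t^T\begin{bmatrix}x\\u\end{bmatrix}'\mathcal M(\hat P)\begin{bmatrix}x\\u\end{bmatrix}d\tau+x(T)'Gx(T)\Big\}
$$

over adapted square-integrable controls, subject to (1) and $x(t)=x_0$.

**Lemma 2 [12].** The complex symmetric matrices of size $n+m$ and rank at most $m$ form an irreducible variety of codimension $n(n+1)/2$ and degree

$$
\delta(n,m)=\prod_{i=0}^{n-1}\frac{\binom{n+m+i}{n-i}}{\binom{2i+1}{i}}=\prod_{j=1}^{n}\prod_{k=0}^{m-1}\frac{2j+k}{j+k}.\tag{6}
$$

The first product is the formula of [12]. The two products agree because both equal $1$ at $m=0$ and both gain the factor $\prod_{j=1}^n\frac{2j+m}{j+m}$ when $m$ increases by one.

## 3 Main results

We first identify the limits and then count them.

**Theorem 1.** Suppose that (1) is mean-square stabilizable and $\mathcal P\ne\emptyset$.

(a) For each $\hat P\in\mathcal P$, the solution of (3) converges as $t\to-\infty$ to the least element of $\mathcal E$ that dominates $\hat P$. The set of all limits is $\mathcal E$.

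(b) Outside a Lebesgue null set of data $(A,B,C,D,Q,R)$, every element of $\mathcal E$ is nondegenerate, $\mathcal E$ contains a maximal solution $P_{\max}$ with a stabilizing gain, and every $\hat P\in\mathcal P\setminus\mathcal E$ leads to $P_{\max}$.

*Proof:* (a) By Lemma 1 with $G=0$, the matrix $P(t)-\hat P$ is positive semidefinite and grows with the horizon $T-t$. It is bounded by the cost of a stabilizing gain. Hence $P(t)$ has a limit $\bar P\ge\hat P$. Since $R_{\bar P}\ge R_{\hat P}>0$, the map $\mathcal R$ is continuous at $\bar P$, and so $\bar P\in\mathcal E$.

If $P_1\in\mathcal E$ and $P_1\ge\hat P$, comparison of the costs for $G=0$ and $G=P_1-\hat P$ gives $P(t)\le P_1$. Thus $\bar P$ is the least such element. Each element of $\mathcal E$ is its own limit.

(b) Consider the open set of tuples $(A,B,C,D,P,R)$ with $R_P>0$. Let $\pi$ replace $P$ by the unique $Q$ for which $\mathcal R(P)=0$. This is a smooth map between spaces of equal dimension, and its critical points are the degenerate solutions. By Sard's theorem, the data with a degenerate element of $\mathcal E$ form a null set.

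Let $f(A,C)$ be the determinant of the $n^2$ matrices $A^iCA^j$, $0\le i,j<n$, viewed as vectors. It is nonzero when $A$ is diagonal with distinct entries and all entries of $C$ are $1$. If $f(A,C)\ne0$, then $A$ and $C$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$. The rational function $f(A_{K_P},C_{K_P})$ of the tuple is not identically zero, as $P=0$, $R=I$ shows. Its zero set is therefore null, and so is the image of that set under $\pi$.

Take data outside both null sets. Let $\hat P\in\mathcal P\setminus\mathcal E$ have limit $P$, and put $K=K_P$ and $Z=P-\hat P$. Then $Z\ge0$, $Z\ne0$, and $W=-\mathcal L_K(Z)\ge0$ by (5). We use the kernel argument from the proof of Theorem 2 of [6]. If $Zv=0$, then

$$
v'C_K'ZC_Kv+v'Wv=0 .
$$

Hence $ZC_Kv=0$ and $Wv=0$, and then $ZA_Kv=0$. So $\operatorname{Ker}Z$ is invariant under $A_K$ and $C_K$, which forces $Z>0$.

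Since $e^{t\mathcal L_K}(Z)\le Z$, the semigroup is bounded. Since $\mathcal L_K$ is invertible,

$$
\int_0^te^{\tau\mathcal L_K}(I)\,d\tau=\mathcal L_K^{-1}\big(e^{t\mathcal L_K}(I)-I\big)
$$

is bounded too. The integrand is positive semidefinite, so it is integrable on $[0,\infty)$. Every symmetric matrix lies between two multiples of $I$, so every orbit is integrable and $\mathcal L_K$ is Hurwitz. Now $-\mathcal L_K^{-1}=\int_0^\infty e^{t\mathcal L_K}dt$ preserves the order, and (5) gives $P\ge\tilde P$ for all $\tilde P\in\mathcal P$. Thus $P$ is maximal.

Finally, $\mathcal P\setminus\mathcal E$ is not empty. Indeed, $\mathcal E\neq\emptyset$ by (a), and near a nondegenerate solution the equation $\mathcal R(\hat P)=\varepsilon I$ is solvable for small $\varepsilon>0$. ∎

**Remark 1.** The convergence in (a) is known from [5], [6]. Theorem 1 of [6] also identifies the limit with the maximal solution for every $\hat P\in\mathcal P$. As printed, this fails whenever $\mathcal E$ has more than one element. Part (b) shows that for almost all data the exceptions are exactly the points of $\mathcal E\setminus\{P_{\max}\}$.

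**Definition 1.** $N(n,m)$ is the largest number of nondegenerate elements of $\mathcal E$, over all mean-square stabilizable systems (1) and all weights $Q,R$. The number $N_\infty(n,m)$ is defined in the same way, with any finite number of Brownian motions allowed.

By Theorem 1, almost all stabilizable data have at most $N(n,m)$ limits. Nondegenerate solutions persist and stabilizability is an open condition. Hence exactly $N(n,m)$ limits, and $N(n,m)-1$ exceptional terminal values, occur on a set of data of positive measure.

**Theorem 2.** $N(n,m)\le N_\infty(n,m)\le\delta(n,m)\le2^{mn}$. Moreover, $N(n,m)\le 2^{2n^2}$.

*Proof:* Extend $\mathcal M$ to complex symmetric matrices. It is affine, and it is injective by (4) with a stabilizing $K$. Where $R_P$ is invertible, $\mathcal R(P)=0$ is equivalent to $\operatorname{rank}\mathcal M(P)\le m$. A nondegenerate element of $\mathcal E$ therefore gives an isolated point in the intersection of an affine space with the variety of Lemma 2. By Bézout's inequality [22, Example 8.4.2], there are at most $\delta(n,m)$ such points. Each of the $mn$ factors in the second product of (6) is at most $2$.

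Suppose now that there is one Brownian motion and $m>2n$. Choose input coordinates with $B=[B_1,0]$ and $D=[D_1,0]$, where $B_1,D_1$ have $2n$ columns. If $\mathcal E\ne\emptyset$, then the block $R_{22}$ of $R$ is positive definite. Replacing $(B,D,R)$ by $(B_1,D_1,R_{11}-R_{12}R_{22}^{-1}R_{21})$ preserves stabilizability, the set where $R_P>0$, and the map $\mathcal R$ on that set. Hence $N(n,m)\le N(n,2n)$. ∎

The lower bound needs three lemmas. They involve only the case $D=0$, $R=I$, in which the GARE with $d$ noises reads

$$
\mathcal L(P)+Q-PBB'P=0,\qquad \mathcal L(P)=A'P+PA+\sum_{l=1}^dC_l'PC_l.\tag{7}
$$

We call (7) *stable* if $\mathcal L$ is Hurwitz, that is, if the zero gain is stabilizing.

**Definition 2.** A map $F:\mathbb R^{s\times q}\to\mathbb R^{s\times q}$ has *length* at most $r$ if

$$
F(X)=\sum_{l=1}^r\big([I_s,X]G_l\big)'\big([I_s,X]H_l\big)\tag{8}
$$

for constant matrices $G_l\in\mathbb R^{(s+q)\times s}$ and $H_l\in\mathbb R^{(s+q)\times q}$.

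The length will become a number of noises. It is essential in the next lemma that the length does not depend on $s$.

**Lemma 3.** Let $b,s\ge1$ and $q=b(2b+1)s$. There is a map $F:\mathbb R^{s\times q}\to\mathbb R^{s\times q}$ of length at most $4b^2+2b$ with at least $\binom{2b}{b}^{bs^2}$ nondegenerate zeros.

*Proof:* All matrix indices in this proof start at $0$, and $\theta>0$ is a small parameter. Write

$$
X=[U_0,\dots,U_{b-1},V_0,\dots,V_{b-1}],\qquad U_k\in\mathbb R^{s\times bs},\quad V_k\in\mathbb R^{s\times(b+1)s}.
$$

Define constant matrices by $(U_b)_{ai}=\theta^{a^2+2ai}$ and $(V_b)_{aj}=\theta^{-2aj}$. Put $U(\tau)=\sum_{k=0}^bU_k\tau^k$ and $V(\tau)=\sum_{k=0}^bV_k\tau^k$. Then

$$
U(\tau)_{ai}=\theta^{a^2+2ai}u_{ai}(\tau),\qquad V(\tau)_{aj}=\theta^{-2aj}v_{aj}(\tau),
$$

where $u_{ai}$ and $v_{aj}$ are monic polynomials of degree $b$. Their lower coefficients are linear coordinates for $X$, and we take them as the unknowns. The scaling follows [18] and gives

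$$
\big(U(\tau)'V(\tau)\big)_{ij}=\theta^{-(j-i)^2}\sum_{a=0}^{s-1}\theta^{(j-i-a)^2}u_{ai}(\tau)v_{aj}(\tau).\tag{9}
$$

If $0\le j-i<s$, then at $\theta=0$ the sum reduces to its single term with $a=j-i$.

We next extract these entries with few matrix products. Let $\Lambda=(b+1)^2s^2$ and $\Theta=\operatorname{diag}(\theta^{2\Lambda\alpha})_{0\le\alpha<s}$. For $s\times s$ matrices define

$$
Y\diamond\tilde Y=Y+\theta^\Lambda\Theta^{-1}\tilde Y\Theta,\qquad\text{so that}\qquad
(Y\diamond\tilde Y)_{\alpha\beta}=Y_{\alpha\beta}+\theta^{\Lambda(2\beta-2\alpha+1)}\tilde Y_{\alpha\beta}.
$$

Suppose that $Y_{\alpha\beta}=\theta^ey$ and $\tilde Y_{\alpha\beta}=\theta^{\tilde e}\tilde y$. Here $e,\tilde e\in(-\Lambda,0]$ are integers, and $y,\tilde y$ are polynomials in $\theta$ and the unknowns. Since $|e-\tilde e|<\Lambda$, division by a suitable power of $\theta$ turns $(Y\diamond\tilde Y)_{\alpha\beta}$ into a polynomial of the form

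$$
y+O(\theta)\quad\text{if }\beta\ge\alpha,\qquad\qquad\tilde y+O(\theta)\quad\text{if }\beta<\alpha.\tag{10}
$$

Let a superscript $g$ denote the block of columns $gs,\dots,gs+s-1$. We form $F(X)$ by placing the following $s\times s$ matrices side by side:

$$
\big(U^g(l)'V^g(l)\big)\diamond\big(U^g(l)'V^{g+1}(l)\big),\qquad 0\le g<b,\quad 1\le l\le2b,\tag{11}
$$

$$
V_k^{\,b}\diamond V_k^{\,0},\qquad 0\le k<b.\tag{12}
$$

There are $2b^2+b=q/s$ blocks. Each is a sum of two products of the type in (8), and it is moved to its place by a multiplication on the right. Hence $F$ has length at most $4b^2+2b$.

The exponents $-(j-i)^2$ and $-2aj$ lie in $(-\Lambda,0]$, so (10) applies to every entry of $F$. Consider the rescaled system $F=0$ at $\theta=0$. Entry $(\alpha,\beta)$ of (11) selects the entry of (9) with $i=gs+\alpha$ and $j-i=(\beta-\alpha)\bmod s$. Thus (11) becomes

$$
u_{ai}(l)\,v_{a,i+a}(l)=0,\qquad l=1,\dots,2b,\tag{13}
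$$

once for each of the $bs^2$ pairs $(a,i)$. The equations from (12) say that $v_{aj}(\tau)=\tau^b$ whenever $j-a<0$ or $j-a\ge bs$. These are exactly the polynomials absent from (13). The system therefore splits into independent parts.

Fix a pair $(a,i)$ and drop the indices. For each $b$-element set $S\subset\{1,\dots,2b\}$, equation (13) has the solution

$$
u=\prod_{l\in S}(\tau-l),\qquad v=\prod_{l\notin S}(\tau-l).
$$

Its linearization forces the variation of $u$ to vanish on $S$ and the variation of $v$ to vanish on the complement. Both variations have degree less than $b$, so both are zero. The limiting system thus has $\binom{2b}{b}^{bs^2}$ nondegenerate zeros. They persist for small $\theta>0$, where all the rescalings are invertible. ∎

**Lemma 4.** Let $F:\mathbb R^{s\times q}\to\mathbb R^{s\times q}$ have length at most $r$ and at least $\nu$ nondegenerate zeros. Then there is a stable equation (7) with $q+2s$ states, $s$ inputs and $r+2$ noises that has at least $\nu$ nondegenerate solutions.

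*Proof:* Partition $I_{s+q}=[J_0,J_1]$ into $s$ and $q$ columns. Take $G_l,H_l$ from (8), add $G_{r+1}=-J_0$ and $H_{r+1}=J_1$, and put $\Psi(\Gamma)=\sum_{l=1}^{r+1}G_l'\Gamma H_l$. Then

$$
\Psi\big([I,X]'[I,X]\big)=F(X)-X.\tag{14}
$$

Split the state into blocks of sizes $s+q$ and $s$. For $\varepsilon>0$ define

$$
A=-\tfrac12I,\qquad B=\begin{bmatrix}0\\I_s\end{bmatrix},\qquad Q=\begin{bmatrix}0&\varepsilon J_0\\\varepsilon J_0'&I_s\end{bmatrix},
$$

$$
C_l=\sqrt\varepsilon\begin{bmatrix}H_lJ_1'&G_l\\0&0\end{bmatrix}\quad(1\le l\le r+1),\qquad C_{r+2}=\begin{bmatrix}0&J_0\\0&0\end{bmatrix}.
$$

At $\varepsilon=0$ we have $\mathcal L(P)=-P+C_{r+2}'PC_{r+2}$. Since $C_{r+2}^2=0$, the only eigenvalue of this operator is $-1$. Hence (7) is stable for small $\varepsilon$.

Write the unknown as

$$
P=\begin{bmatrix}-\Gamma&W'\\W&\varepsilon S-I\end{bmatrix},\qquad W=[W_0,X],
$$

with $\Gamma\in\mathbb S^{s+q}$, $S\in\mathbb S^s$ and $W_0\in\mathbb R^{s\times s}$. The $(1,1)$, $(2,2)$ and $(2,1)$ blocks of the left side of (7) are, respectively,

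$$
\Gamma-W'W+O(\varepsilon),\qquad I-J_0'\Gamma J_0+O(\varepsilon),\qquad\varepsilon\big([I,-\Psi(\Gamma)]-SW\big).
$$

Divide the last block by $\varepsilon$. The resulting system is polynomial in $\varepsilon$ and the unknowns, and at $\varepsilon=0$ it is

$$
\Gamma=W'W,\qquad J_0'\Gamma J_0=I,\qquad SW_0=I,\qquad SX+\Psi(\Gamma)=0.\tag{15}
$$

By (14), every zero $X$ of $F$ gives a solution of (15) with $W_0=S=I$.

Let $X$ be a nondegenerate zero and linearize (15) there, denoting variations by dots. The first two equations give $\dot W_0+\dot W_0'=0$. The third gives $\dot W_0=-\dot S$, which is symmetric. Hence $\dot W_0=\dot S=0$. By (14), the last equation now says that the derivative of $F$ annihilates $\dot X$. So $\dot X=0$ and $\dot\Gamma=0$.

These $\nu$ solutions are therefore nondegenerate. They persist for small $\varepsilon>0$, where the substitution for $P$ is invertible. ∎

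The third lemma removes all noises but one. It multiplies the number of states by $p$ and divides the number of inputs by $p$.

**Lemma 5.** Suppose that a stable equation (7) with $n_0$ states, $pm$ inputs and $d\le p^2$ noises has at least $\nu$ nondegenerate solutions. Then so does some stable equation (7) with $pn_0$ states, $m$ inputs and one noise.

*Proof:* Let $\Delta=\operatorname{diag}(1,\dots,p)$, and let $\Omega$ be a skew-symmetric $p\times p$ matrix whose off-diagonal entries are all nonzero. Put $A_*=\Omega-\frac12\Delta^2$, and define on $\mathbb R^{p\times p}$

$$
\mathcal G(Y)=A_*'Y+YA_*+\Delta Y\Delta .
$$

Its entries are $\mathcal G(Y)_{ij}=(Y\Omega-\Omega Y)_{ij}-\frac12(i-j)^2Y_{ij}$. Consequently

$$
\operatorname{tr}\mathcal G(Y)=0,\qquad\operatorname{tr}\big(Y'\mathcal G(Y)\big)=-\tfrac12\sum_{i,j}(i-j)^2Y_{ij}^2 .
$$

A matrix in the kernel of $\mathcal G$ is thus diagonal and commutes with $\Omega$, so it is a multiple of $I$. Hence $\mathcal G$ is invertible on the matrices of trace zero.

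Let $f_1,\dots,f_d$ be distinct $p\times p$ matrix units, each multiplied by $\sqrt p$. Put $\Sigma=\sum_lf_l\otimes C_l$ and $\tilde\Delta=\Delta\otimes I_{n_0}$. Split $B=[B_1,\dots,B_p]$ into blocks of $m$ columns. The new data are

$$
\tilde A=\varepsilon^{-2}A_*\otimes I-\varepsilon^{-1}\tilde\Delta\Sigma+I\otimes A,\qquad\tilde C=\varepsilon^{-1}\tilde\Delta+\Sigma,
$$

$$
\tilde B=\sqrt p\,[B_1',\dots,B_p']',\qquad\tilde Q=I\otimes Q .
$$

Their Lyapunov operator is $\tilde{\mathcal L}=\varepsilon^{-2}\mathcal T_2+\varepsilon^{-1}\mathcal T_1+\mathcal T_0$, where $\mathcal T_2=\mathcal G\otimes\mathrm{id}$ and

$$
\mathcal T_1(Z)=\Sigma'(Z\tilde\Delta-\tilde\Delta Z)-(Z\tilde\Delta-\tilde\Delta Z)\Sigma,
$$

$$
\mathcal T_0(Z)=(I\otimes A)'Z+Z(I\otimes A)+\Sigma'Z\Sigma .
$$

Both $\mathcal T_2$ and $\mathcal T_1$ vanish on every matrix $I\otimes P$.

Let $\operatorname{av}(Z)$ be the mean of the $p$ diagonal blocks of $Z\in\mathbb S^{pn_0}$, and let $\mathcal K$ be the kernel of $\operatorname{av}$. Then $\mathbb S^{pn_0}=(I\otimes\mathbb S^{n_0})\oplus\mathcal K$. The operator $\mathcal T_2$ preserves symmetry, so by the first paragraph it maps $\mathcal K$ bijectively onto itself. The choice of the $f_l$ and of $\tilde B$ gives

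$$
\operatorname{av}\mathcal T_0(I\otimes P)=\mathcal L(P),\qquad\operatorname{av}\big((I\otimes P)\tilde B\tilde B'(I\otimes P)\big)=PBB'P.\tag{16}
$$

Substitute $\tilde P=I\otimes P+\varepsilon^2\Pi$, with $\Pi\in\mathcal K$, into the new Riccati equation. The result is polynomial in $(\varepsilon,P,\Pi)$, and at $\varepsilon=0$ it is

$$
\mathcal T_2(\Pi)+\mathcal T_0(I\otimes P)+I\otimes Q-(I\otimes P)\tilde B\tilde B'(I\otimes P)=0.\tag{17}
$$

By (16), the average of (17) is the original equation (7). The $\mathcal K$-component then determines $\Pi$. At a nondegenerate solution $P$, the derivative of (17) is block triangular with invertible diagonal blocks. The $\nu$ solutions therefore persist for small $\varepsilon>0$.

For stability, take $P_*>0$ with $\mathcal L(P_*)=-I$. By (16) there is $\Pi_*\in\mathcal K$ with $\mathcal T_2(\Pi_*)=-I-\mathcal T_0(I\otimes P_*)$. For small $\varepsilon$, the matrix $I\otimes P_*+\varepsilon^2\Pi_*$ is positive definite, and its image under $\tilde{\mathcal L}$ is $-I+O(\varepsilon)<0$. ∎

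**Theorem 3.** For an integer $b\ge1$ let $\kappa_b=(2b+1)^2(2b^2+b+2)$. If $n\ge\kappa_bm$, then

$$
N(n,m)\ge\binom{2b}{b}^{\,b(2b+1)^2m^2},\tag{18}
$$

and this many nondegenerate solutions occur for a mean-square stable system (1) with $D=0$ and $R=I$. Consequently, there are absolute constants $c,c'>0$ such that

$$
mn\Big(1-c\,\big(\tfrac mn\big)^{1/4}\log\tfrac nm\Big)\le\log_2N(n,m)\le mn\qquad\text{for }n\ge45m,\tag{19}
$$

$$
c'\,n\min\{m,n\}\le\log_2N(n,m)\le2n\min\{m,n\}\qquad\text{for all }n,m\ge1.\tag{20}
$$

*Proof:* Put $p=2b+1$ and $s=pm$. Lemmas 3 and 4 give a stable equation with $(2b^2+b+2)s$ states, $pm$ inputs and $4b^2+2b+2\le p^2$ noises. It has at least $\binom{2b}{b}^{bs^2}$ nondegenerate solutions. Lemma 5 converts it into a stable equation with $\kappa_bm$ states, $m$ inputs and one noise. This proves (18) for $n=\kappa_bm$.

To add a state, replace $A,C,Q$ by $A\oplus(-\lambda)$, $C\oplus0$, $Q\oplus0$, and append a zero row to $B$. Each solution $P$ gives a solution $P\oplus0$. On the new off-diagonal and diagonal entries, the derivative acts as $A_{K_P}'-\lambda I$ and $-2\lambda$. For large $\lambda$ the solutions stay nondegenerate and the equation stays stable. This proves (18) in general. An input can also be added, by appending a zero column to $B$.

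Now let $n\ge45m=\kappa_1m$, and choose $b$ with $\kappa_b\le n/m<\kappa_{b+1}$. Then (18) gives

$$
\log_2N(n,m)\ge\gamma_b\,mn,\qquad\gamma_b=\frac{b(2b+1)^2}{\kappa_{b+1}}\log_2\binom{2b}{b}>0 .
$$

We have $\binom{2b}{b}\ge4^b/(2b+1)$ and $\kappa_{b+1}=8b^4(1+O(1/b))$. Hence $\gamma_b\ge1-O(b^{-1}\log2b)$. Since $b$ has order $(n/m)^{1/4}$, the lower bound in (19) follows.

In particular $\inf_b\gamma_b>0$. For $n\ge45$, apply the construction with

$$
m_0=\min\{m,\lfloor n/45\rfloor\}\ge\tfrac1{90}\min\{m,n\}
$$

inputs, and then add $m-m_0$ inputs. For $n<45$, add states and inputs to the scalar equation $-2P-P^2=0$, which gives $N(n,m)\ge2$. This proves the lower bound in (20). The upper bounds come from Theorem 2. ∎

**Remark 2.** The sign of $R$ does not affect the count. If $m\le n$, then $N(n,m)$ is attained with any prescribed nonsingular control weight $R_*\in\mathbb S^m$, for instance $R_*=-I$. To see this, perturb extremal data so that $D$ has full column rank, and choose $S\in\mathbb S^n$ with $R_S=R_*$. With $K=-R_*^{-1}L_S'$, take the new data

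$$
\big(A_K,\ B,\ C_K,\ D,\ Q_S-L_SR_*^{-1}L_S',\ R_*\big).
$$

The new system is stabilizable, and its LMI matrix at $Z$ is

$$
\begin{bmatrix}I&0\\K&I\end{bmatrix}'\mathcal M(S+Z)\begin{bmatrix}I&0\\K&I\end{bmatrix}.
$$

This congruence changes neither the lower right block nor its Schur complement. The solution set is therefore translated by $-S$, and nondegeneracy is preserved.

A *vertex* of a convex set is a point whose normal cone has nonempty interior. The next statement shows that the exponent in the bound of [16] has the right order.

**Corollary 1.** For each $m\ge1$ there is a compact convex set with nonempty interior, defined by an LMI of size $46m+1$, that has at least $2^{9m^2}$ vertices.

*Proof:* Take $b=1$ and $n=45m$ in Theorem 3, so that $\mathcal P=\{P:\mathcal M(P)\ge0\}$. Let $P\in\mathcal E$ be nondegenerate. By (5), the set $\mathcal P-P$ lies in the preimage of the semidefinite cone under the invertible map $\mathcal L_{K_P}$. This cone is closed and pointed, so $P$ is a vertex. Points near $P$ with $\mathcal R>0$ are interior points of $\mathcal P$.

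Every $\tilde P\in\mathcal P$ satisfies $\mathcal L(\tilde P)+Q\ge0$, and hence $\tilde P\le-\mathcal L^{-1}(Q)$ by stability. The additional inequality $\operatorname{tr}\tilde P\ge-\lambda$, with $\lambda$ large, makes the set compact and keeps these vertices. ∎

If the number of noises is unrestricted, the length in Lemma 4 no longer matters, and a finer degeneration can be used.

**Theorem 4.** For $n>3m$,

$$
2^{-3m^2}\delta(n,m)\le\delta(n-3m,m)\le N_\infty(n,m)\le\delta(n,m).
$$

In particular, for fixed $m$, the number $N_\infty(n,m)$ has exact order $2^{mn}n^{-m(m-1)/4}$ as $n\to\infty$.

*Proof:* By (6), the ratio $\delta(n,m)/\delta(n-1,m)$ is at most $2^m$. For fixed $m$ it equals $2^m\big(1-\frac{m(m-1)}{4n}+O(n^{-2})\big)$. In view of Theorem 2, it only remains to prove $N_\infty(n,m)\ge\delta$, where $\delta=\delta(n-3m,m)$.

Put $q=n-2m$. Let $\mathcal V$ be the variety of complex symmetric $q\times q$ matrices $\Gamma$ of rank at most $m$. It has dimension $\rho=mq-m(m-1)/2$ and degree $\delta$. We use the coordinates $\gamma_{ij}$, $i\le j$, defined by $\Gamma_{ij}=\theta^{(i-j)^2}\gamma_{ij}$.

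Call a sequence of positions $(i_k,j_k)$ with $i_k\le j_k$ a *chain* if both indices increase strictly. A chain of $m+1$ positions is the main diagonal of a minor of $\Gamma$. By the rearrangement inequality, the diagonal term of that minor carries the strictly lowest power of $\theta$. After division by this power, the minor reduces at $\theta=0$ to the product of the $\gamma_{ij}$ along the chain.

Conca's theorem [19] states that these squarefree products generate an initial ideal of the ideal of $\mathcal V$. They therefore generate an ideal with the same Hilbert function, which must also be the initial ideal for our weights. Let $\mathcal W$ be the closure of $\{(\gamma,\theta):\theta\ne0,\ \Gamma\in\mathcal V\}$, an irreducible variety of dimension $\rho+1$. By [23, Theorem 15.17], its fiber at $\theta=0$ is the zero set of the initial ideal. This is the union of the coordinate spaces $\mathbb C^\sigma$ over all sets $\sigma$ of positions that contain no chain of length $m+1$. Equality of the Hilbert functions shows that the largest such sets have $\rho$ elements and that there are exactly $\delta$ of them. From now on $\sigma$ denotes one of these largest sets.

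The positions with a fixed value $j-i=k$ form a chain, so $\sigma$ contains at most $\min\{m,q-k\}$ of them. These bounds add up to $\rho$. Hence $\sigma$ contains exactly $m$ diagonal positions.

Choose a generic real affine map $\Phi$ from the $\gamma$-space to $\mathbb R^\rho$. It is bijective on each $\mathbb R^\sigma$, and its zero $\gamma^\sigma\in\mathbb R^\sigma$ has support exactly $\sigma$. Now change the signs of the variables $\gamma_{ii}$ in $\Phi$ independently at random. The $m$ nonzero diagonal entries of a given $\gamma^\sigma$ are then all positive with probability $2^{-m}$. Fix a choice of signs for which this holds for at least $2^{-m}\delta$ sets $\sigma$.

Consider one of these sets. Each position $e\notin\sigma$ lies in a chain of length $m+1$ inside $\sigma\cup\{e\}$. Let $g_e(\gamma,\theta)$ be the corresponding normalized minor. At $\theta=0$ it is $\gamma_e$ times a product of coordinates from $\sigma$. Near $(\gamma^\sigma,0)$ the equations $g_e=0$ therefore define a complex manifold of dimension $\rho+1$. This manifold contains the germ of $\mathcal W$ at that point, which has the same dimension, so the two coincide locally.

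The square real system $\Phi=0$, $g_e=0$ $(e\notin\sigma)$ has the nondegenerate zero $\gamma^\sigma$ at $\theta=0$. It persists for small $\theta>0$ and gives a real matrix $\Gamma^\sigma\in\mathcal V$. One $m\times m$ principal submatrix of $\Gamma^\sigma$ tends to a positive diagonal matrix as $\theta\to0$. Hence $\Gamma^\sigma$ is positive semidefinite of rank $m$. Fix one small $\theta$ for which all these matrices exist and are distinct.

Choose $G\in\mathbb R^{q\times m}$ with $G'\Gamma^\sigma G>0$ for all of them. For $X\in\mathbb R^{m\times q}$, impose the $\rho$ equations $\Phi=0$ on $\Gamma=X'X$, together with the $m(m-1)/2$ equations stating that $XG$ is upper triangular. By the QR factorization, each $\Gamma^\sigma$ gives exactly $2^m$ solutions $X$.

These solutions are nondegenerate. Let $\dot X$ lie in the kernel of the linearization. The induced variation of $X'X$ is annihilated by the derivative of $\Phi$. It is also annihilated by the derivatives of the $g_e$, because the $g_e$ vanish on every $X'X$. Hence $X'\dot X+\dot X'X=0$. Since $X$ has full row rank, $\dot X=\Omega X$ with $\Omega$ skew-symmetric. Both $\Omega XG$ and the invertible matrix $XG$ are upper triangular, so $\Omega=0$.

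We have obtained $mq$ equations with at least $\delta$ nondegenerate real solutions. They are linear in $[I,X]'[I,X]$, so they define a map of finite length. Lemma 4 turns it into a stable equation with $q+2m=n$ states and $m$ inputs. ∎

## 4 An example

The deterministic bound $2^n$ already fails in dimension two. Take

$$
A=\begin{bmatrix}-3&0\\0&-8\end{bmatrix},\quad C=\begin{bmatrix}2&0\\0&-2\end{bmatrix},\quad Q=\begin{bmatrix}24&0\\0&-11\end{bmatrix},\quad B=R=I,\quad D=0 .
$$

The open-loop operator $\mathcal L$ has eigenvalues $-2,-12,-15$, so the system is mean-square stable. We have

$$
P=\begin{bmatrix}\alpha-1&y\\y&\beta-6\end{bmatrix}\quad\Longrightarrow\quad
\mathcal R(P)=\begin{bmatrix}25-\alpha^2-y^2&-y(\alpha+\beta+8)\\-y(\alpha+\beta+8)&25-\beta^2-y^2\end{bmatrix}.
$$

A solution with $y=0$ has $\alpha=\pm5$ and $\beta=\pm5$. A solution with $y\ne0$ has $\alpha=\beta=-4$ and $y=\pm3$. Thus $\mathcal E$ consists of the six matrices

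$$
\begin{bmatrix}4&0\\0&-1\end{bmatrix},\quad
\begin{bmatrix}4&0\\0&-11\end{bmatrix},\quad
\begin{bmatrix}-6&0\\0&-1\end{bmatrix},\quad
\begin{bmatrix}-6&0\\0&-11\end{bmatrix},\quad
\begin{bmatrix}-5&3\\3&-10\end{bmatrix},\quad
\begin{bmatrix}-5&-3\\-3&-10\end{bmatrix},
$$

of which the first is maximal. Up to sign, the Jacobian determinant of the three scalar equations is

$$
4\alpha\beta(\alpha+\beta+8)-4y^2(\alpha+\beta),
$$

and it is nonzero at all six points. Hence $6\le N(2,2)\le\delta(2,2)=10$.

The example also shows that the null set in Theorem 1(b) is needed. The terminal value $\hat P=-6I$ has $\mathcal R(\hat P)=\operatorname{diag}(0,25)$, so it lies in $\mathcal P\setminus\mathcal E$. By Theorem 1(a), its limit is $\operatorname{diag}(-6,-1)$, which is not maximal. Under almost every small perturbation of the data, such nonstationary exceptions disappear while the six solutions persist.

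## 5 Conclusions

For almost all data of a mean-square stabilizable Itô system with one Brownian motion, a terminal value in $\mathcal P$ either solves the GARE or leads to its maximal solution. The largest number of limits for such data is $2^{(1-o(1))mn}$ as $n/m\to\infty$, compared with at most $2^n$ without noise. With an unrestricted number of Brownian motions, the largest number of nondegenerate solutions is within a factor $2^{3m^2}$ of the Harris–Tu degree when $n>3m$. For one Brownian motion and $m$ comparable to $n$, we have determined the order $n^2$ of the exponent but not its leading constant.
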